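\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{example}[theo]{Example}

\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\cM}{\mathscr M}
\newcommand{\cN}{\mathscr N}
\newcommand{\cD}{\mathscr D}
\newcommand{\cU}{\mathscr U}
\newcommand{\cH}{\mathscr H}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fk}{\mathfrak k}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reach}{Reach}

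\title[Hyper-accessibility and global controllability]{Hyper-accessibility and global controllability of nilpotent control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B03, 93B05, 22E25}
\keywords{Global controllability; Kalman criterion; Secondary distribution; Nilpotent Lie groups; Reachable sets}

\begin{document}

\begin{abstract}
We study real analytic control systems $\dot q=f(t,q,w)$ with unconstrained controls $w\in\bR^m$. Such a system is called nilpotent if its solutions with constant controls exist for all times and its surrogate vector fields generate a finite dimensional nilpotent Lie algebra. Giannotti, Spiro and Zoppello suggested that nilpotency should allow one to pass from local to global controllability, as in the Kalman Theorem. We prove that, in step at most three, the reachable sets over all time intervals are open if and only if each of them is the whole state space. This fails with two controls in step four, even for a system which is locally controllable along every solution. With one control, local controllability along every real analytic solution implies global controllability in any step, while openness of the reachable sets alone does not.
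\end{abstract}
\maketitle

\section{Introduction}
For a linear system with unconstrained controls, a reachable set is open only when it is the whole state space. For non-linear systems, openness can often be checked by computing Lie brackets, whereas global controllability involves large motions about which these computations seem to say nothing. In this paper we determine how far the linear phenomenon extends within the class of nilpotent systems.

The question comes from the work of Giannotti, Spiro and Zoppello \cite{GSZ1,GSZ2}. They associate with a real analytic system a {\it secondary distribution}, generated by {\it surrogate vector fields}, and use it to study {\it hyper-accessibility}, that is, the openness of the fixed-time reachable sets. For linear systems the surrogate fields commute, and their method recovers the Kalman Theorem (see also \cite{BGSZ}). In \cite[\S 8]{GSZ1} they express the expectation that global controllability can be obtained in a similar way when the generators of the secondary distribution form a nilpotent Lie algebra. No precise statement is given there, so we begin by formulating one.

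\smallskip
Consider a system
\begin{equation}\label{system}
\dot q^i=f^i(t,q,w)\ ,\qquad q\in\bR^n\ ,\quad w\in\bR^m\ ,
\end{equation}
with $f$ real analytic on $\cM=\bR\times\bR^n\times\bR^m$. Controls are piecewise real analytic and may take any value in $\bR^m$. Set
$$\bT=\frac{\p}{\p t}+f^i\frac{\p}{\p q^i}\ ,\qquad W_\alpha=\frac{\p}{\p w^\alpha}\ .$$
The secondary distribution $\cD^{II}$ is spanned by the fields $\ad_\bT^kW_\alpha$, $k\geq0$. When $\bT$ is complete, their restrictions to the slice $\cN=\{t=0\}$ are the derivatives at $t=0$ of the surrogate fields
\begin{equation}\label{surr}
X_\alpha(t):=(\Phi^\bT_{-t})_*W_\alpha\big|_\cN\ ,\qquad t\in\bR\ .
\end{equation}
We call \eqref{system} {\it nilpotent of step at most $s$} if $\bT$ is complete and the fields \eqref{surr} generate a finite dimensional nilpotent Lie algebra of step at most $s$. Linear systems have step one.

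Let $\Reach_{[a,b]}(q_o)$ be the set of the states $q(b)$ of the solutions with $q(a)=q_o$. We say that \eqref{system} is
\begin{itemize}[leftmargin=20pt]
\item {\it globally controllable} if $\Reach_{[a,b]}(q_o)=\bR^n$ for all $q_o$ and all $a<b$;
\item {\it hyper-accessible} if $\Reach_{[a,b]}(q_o)$ is open for all $q_o$ and all $a<b$;
\item {\it locally hyper-accessible} if, for any real analytic solution $(\bar q,\bar w)$ on an interval $[a,b]$ and any neighbourhood $\cU\subset\cM$ of its graph, the solutions that start from $\bar q(a)$ and have graph in $\cU$ reach at time $b$ a whole neighbourhood of $\bar q(b)$.
\end{itemize}
The second notion is that of \cite{GSZ1}, required for all initial times. It follows trivially from the first. It also follows from the third, applied to the last analytic arc of a solution. Our main result is the following.

\medskip
\noindent{\bf Theorem A.} {\it A nilpotent system \eqref{system} of step at most $3$ is globally controllable if and only if it is hyper-accessible.}
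\medskip

The bound on the step cannot be improved, even under much stronger local hypotheses.

\medskip
\noindent{\bf Theorem B.} {\it Each of the following classes contains an autonomous polynomial nilpotent system which is not globally controllable:
\begin{itemize}[leftmargin=20pt]
\item[(1)] locally hyper-accessible systems with two controls and step at most $4$;
\item[(2)] systems with controllable linearisation along every solution, with three controls and step at most $4$, and also with two controls and step at most $6$;
\item[(3)] hyper-accessible systems with one control and step at most $6$.
\end{itemize}}
\smallskip

The example in (3) is not locally hyper-accessible, and this is unavoidable.

\medskip
\noindent{\bf Theorem C.} {\it A locally hyper-accessible nilpotent system \eqref{system} with one control is globally controllable, whatever its step.}
\medskip

Since unused controls can be added to any system, the three theorems give the exact range of the passage from local to global.

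\medskip
\noindent{\bf Corollary D.} {\it Let $m,s\geq1$. All locally hyper-accessible nilpotent systems with $m$ controls and step at most $s$ are globally controllable if and only if $m=1$ or $s\leq3$.}
\medskip

Let us compare these statements with earlier work. Grasse \cite{Gr} and Boscain, Cannarsa, Franceschi and Sigalotti \cite{BCFS} proved that a system is controllable if every state is interior to its own reachable set. Da Silva \cite{DS} obtained controllability of linear systems on solvable Lie groups from openness of the reachable set of the identity and a spectral condition; see \cite{OR} for recent developments. In these results the time is free. Here it is prescribed and arbitrarily short, and no state is assumed to be reachable from itself.

Sufficient conditions for global controllability in short time go back to Hirschorn \cite{Hi} and Jurdjevic and Kupka \cite{JK}, and have recently been developed by Agrachev \cite{Ag} and by Beauchard and Pozzoli \cite{BP}. The last paper is the closest to ours. Its criterion requires, besides a rank condition and a finiteness condition, that certain quadratic brackets can be followed in both directions. It implies that, for nilpotent systems with {\it complex} states and controls, the rank condition suffices \cite[Thm.~1.15]{BP}. Over the reals it does not, as $\dot q=w^2$ shows. Theorem A says that up to step three the missing condition is exactly openness. To the best of our knowledge, Theorems A and C are new.

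The examples in Theorem B are elementary. They rest on polynomials that do not attain their infimum, a phenomenon which is familiar in optimisation and starts in degree four \cite{FW,BK}. The substance of Theorem A is that the dynamics cannot produce such a phenomenon in lower step. This is not evident, since the system may be singular and nothing confines the solutions to a compact set. The key point is Proposition \ref{return}: in a minimal non-controllable system, a trajectory which returns quickly near its starting point has small energy. The reduction preceding it uses the saturation technique of \cite{JK,Ag,BP} and the Goh transformation \cite{Go}. Theorem C is proved by reduction to a triangular form, of the kind whose global controllability was studied by Korobov and Pavlichkov \cite{KP}.

\smallskip
The paper has three parts. In Part I we transfer the problem to a homogeneous space (\S\ref{models}) and prove Theorem B (\S\ref{examples}). Part II (\S\S\ref{lines}--\ref{arcs}) is the proof of Theorem A. Part III contains the proof of Theorem C (\S\ref{single}), an application and some open questions (\S\ref{last}). A standard lemma is proved in the Appendix. The proofs do not use the results of \cite{GSZ1,GSZ2}; see Example \ref{caution} in this regard.

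\bigskip
\centerline{\large\it PART I}

\section{Nilpotent systems and their homogeneous models}\label{models}

\subsection{Homogeneous models}
The letter $I$ always denotes a compact interval of positive length. Groups are realised as groups of unipotent matrices, and repeated upper and lower indices are summed.

\begin{definition}
A {\it homogeneous model} $\Sigma$ consists of a connected and simply connected nilpotent Lie group $G$, a space $\cN=G/H$ with $H$ closed and connected, and real analytic curves $X_1,\ldots,X_m:\bR\to\fg$ whose values generate the Lie algebra $\fg$ of $G$. Its {\it trajectories} are the curves $g(t)x$, $x\in\cN$, where
\begin{equation}\label{group}
\dot g=u^\alpha(t)X_\alpha(t)\,g
\end{equation}
and $u$ is piecewise real analytic. A {\it proper quotient} of $\Sigma$ is obtained by replacing the stabiliser of a point by a strictly larger connected subgroup.
\end{definition}

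We denote by $\fh_x$ the isotropy algebra at $x$, so that the stabiliser of $x$ is $\exp\fh_x$. Dividing $G$ by the kernel of the action, which is connected, we may always assume that the action is effective. Then {\it no $\fh_x$ contains a non-zero central element}.

For $I=[a,b]$, let $R(I)\subset G$ be the set of the values $g(b)$ of the solutions of \eqref{group} with $g(a)=1$, and put
$$S(I):=\overline{R(I)}\ ,\qquad A(I,x):=\overline{R(I)x}=\overline{S(I)x}\ .$$
Since $u=0$ is allowed, these sets increase with $I$. If $I_1$ precedes $I_2$ and both lie in $I$, concatenation and continuity give
$$S(I_2)S(I_1)\subset S(I)\ ,\qquad A(I_2,y)\subset A(I,x)\quad\text{for all }y\in A(I_1,x)\ .$$

\begin{definition}
The model is {\it controllable on $I$} if $R(I)x=\cN$ for all $x$. A {\it boundary arc} is a trajectory $x(t)$, $t\in[a,b]$, with real analytic control and such that $x(b)\notin\Int A([a,b],x(a))$.
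\end{definition}

\begin{lem}\label{basic}
Let $I=[a,b]$.
\begin{itemize}[leftmargin=20pt]
\item[(1)] $R(I)$ meets every coset of the commutator subgroup $G_2$ of $G$.
\item[(2)] The identity is in the closure of $\Int R(I)$.
\item[(3)] If $a<c<b$, then $\Int A([a,c],x)\subset R(I)x$.
\item[(4)] If $X$ is in the span of the $X_\alpha(a)$ and $Y$ in the span of the $X_\alpha(b)$, then $e^YS(I)e^X=S(I)$.
\end{itemize}
\end{lem}

\begin{proof}
(1) Modulo $G_2$, the endpoint is the linear function $\int_Iu^\alpha X_\alpha\,dt$ of $u$. A linear form on $\fg/[\fg,\fg]$ which annihilates its image vanishes on $X_\alpha(t)$ for $t\in I$. By analyticity it does so for all $t$, and hence it is zero.

(2) We use a theorem of Sussmann and Jurdjevic \cite{SJ}. For a family of real analytic vector fields, the set reachable from a point in a given positive time lies in a leaf of the ideal generated by the differences of the fields, and its interior relative to this leaf is dense in it. For the fields $\p_t+u^\alpha X_\alpha(t)g$ on $\bR\times G$, the ideal contains all $t$-derivatives of the $X_\alpha$ and their brackets. Its leaves are therefore the sets $\{t\}\times G$. It remains to note that $1\in R(I)$.

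(3) Let $y\in\Int A([a,c],x)$. By (2) there is a non-empty open set $\Omega\subset R([c,b])$ with $\Omega^{-1}y\subset A([a,c],x)$. The set $\Omega^{-1}y$ is open, so it meets $R([a,c])x$.

(4) Replace a given control by suitable constants of order $1/\ve$ on $[a,a+\ve]$ and on $[b-\ve,b]$, and let $\ve\to0$. This gives one inclusion. The other follows by changing the signs of $X$ and $Y$.
\end{proof}

\subsection{The model of a nilpotent system}
Let \eqref{system} be nilpotent. The fields \eqref{surr} are complete. By Palais' theorem \cite{Pa}, a finite dimensional Lie algebra generated by complete vector fields comes from an action of the corresponding simply connected group. We thus have an action of a nilpotent group $G$ on $\cN\simeq\bR^{n+m}$, and we regard the $X_\alpha$ as real analytic curves in $\fg$.

With a solution of \eqref{system} we associate the curve $x(t)=\Phi^\bT_{-t}(t,q(t),w(t))$ in $\cN$. Where $w$ is analytic, $\dot x=\dot w^\alpha X_\alpha(t)\cdot x$. A jump of $w$ by $c\in\bR^m$ at time $t$ moves $x$ by $\exp(c^\alpha X_\alpha(t))$. In particular, solutions exist on the whole interval on which the control is given.

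If the action is transitive, the stabilisers are connected because $\cN$ is simply connected, and we obtain a homogeneous model. Its trajectories correspond to the solutions with continuous $w$. Jumps are recovered in the limit by Lemma \ref{basic}(4), so that
\begin{equation}\label{dictionary}
A([a,b],x(a))=\Phi^\bT_{-b}\Big(\{b\}\times\overline{\Reach_{[a,b]}(q(a))}\times\bR^m\Big)\ .
\end{equation}
If the model is controllable on every interval, then \eqref{system} is globally controllable.

\begin{lem}\label{transfer}
If a nilpotent system is hyper-accessible, then $G$ is transitive on $\cN$ and the model has no boundary arc.
\end{lem}

\begin{proof}
The orbit of $x(a)$ contains the open set $\Phi^\bT_{-b}(\{b\}\times\Reach_{[a,b]}(q(a))\times\bR^m)$. Hence all orbits are open, and there is only one. The same open set contains $x(b)$, and it lies in $A([a,b],x(a))$ by \eqref{dictionary}.
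\end{proof}

\begin{example}\label{weights}
Give weight $1$ to the controls and a weight in $\{1,\ldots,s\}$ to each $q^i$. Suppose that each $f^i$ is a polynomial in $(q,w)$, with coefficients analytic in $t$, whose weighted degree is at most the weight of $q^i$. The equations for the variables of a given weight are linear in those variables. Hence $\bT$ is complete and its flow preserves weighted degrees. The fields \eqref{surr} then lower weighted degrees by at least one, as the $W_\alpha$ do. So the system is nilpotent of step at most $s$.
\end{example}

\section{Hyper-accessible systems which are not globally controllable}\label{examples}

\subsection{Proof of Theorem B}
Consider first a scalar equation $\dot q=P(w)$, with $P$ a polynomial. It is nilpotent of step at most $\deg P$ by Example \ref{weights}.

{\it If $P$ has no local extremum, this equation is locally hyper-accessible.} Indeed, let $(\bar q,\bar w)$ and $\cU$ be given, and let $B$ be a small ball centred at $\bar w(b)$. For small $\ve$, we may replace $\bar w$ on $[b-\ve,b]$ by any constant $w\in B$ without leaving $\cU$. The final state becomes $\bar q(b)+\ve\big(P(w)-P(\bar w(b))\big)+o(\ve)$, with a remainder independent of $w$. Since $P(B)$ is a neighbourhood of $P(\bar w(b))$, the claim follows.

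Now take
\begin{align*}
P_1&=(w_1w_2-1)^2+w_1^2\ ,\\
P_2&=(w_1w_2-w_1-1)^2+(w_1w_3-w_2)^2+w_1^2\ ,\\
P_3&=(w_1^2w_2-w_1-1)^2+w_1^2\ .
\end{align*}
The first polynomial is classical (see \cite{FW,BK}), and the third is modelled on a well known polynomial with two minima and no other critical point (cf.\ \cite{Du}). All three are strictly positive. Thus $q$ increases along every solution, and none of the three equations is globally controllable.

The only critical point of $P_1$ is the origin. The quadratic part of $P_1$ there is $w_1^2-2w_1w_2$, which is indefinite. This proves (1).

The polynomials $P_2$ and $P_3$ have no critical point. If $w_1\neq0$, the vanishing of the derivatives in the other variables forces all squares except $w_1^2$ to vanish, and then $\p P/\p w_1=2w_1\neq0$. If $w_1=0$, we have $\p P_3/\p w_1=2$. Also $\p P_2/\p w_2=2w_2$ there, and $\p P_2/\p w_1=2$ when $w_1=w_2=0$. Hence the linearisation $\delta\dot q=dP(w(t))\,\delta w$ is always controllable. This proves (2).

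For (3), consider
\begin{equation}\label{six}
\dot q_1=w\ ,\qquad \dot q_2=w^3+1\ ,\qquad \dot q_3=q_1^2+q_2^2\ .
\end{equation}
The weights $1,3,6$ show that it is nilpotent of step at most $6$. We claim that its reachable set on $[a,b]$ is the open half-space $\{q_3>q_3(a)\}$. It is contained in this half-space, because $q_1\equiv0$ forces $\dot q_2=1$.

The convex hull of the curve $(w,w^3+1)$ is the whole plane. By fast switching, any continuous piecewise linear path starting from $(q_1(a),q_2(a))$ is therefore a uniform limit of solutions of the first two equations. Along such paths with a given endpoint, $\int(q_1^2+q_2^2)\,dt$ takes all positive values. So the closure of the reachable set is $\{q_3\geq q_3(a)\}$, for every final time.

The Lie algebra generated by the $\ad_\bT^kW$ is invariant under $\ad_\bT$. It contains $\p_w$ and $\p_{q_1}+3w^2\p_{q_2}$, hence also $\p_{q_2}$ and $[\p_{q_2},[\bT,\p_{q_2}]]=-2\p_{q_3}$. Thus $G$ is transitive. A point of $\cM$ with $t=b$ and $q_3>q_3(a)$ still satisfies this inequality after flowing back along $\bT$ to a time $c$ close to $b$. By \eqref{dictionary} and Lemma \ref{basic}(3), it is reachable. This proves the claim and the theorem.\qed

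\subsection{Two remarks on the hypotheses}

\begin{example}
The argument above shows that $\dot q=e^w$ is locally hyper-accessible and not globally controllable. Its surrogate fields $\p_w-te^w\p_q$ generate the non-abelian Lie algebra of dimension two. So ``nilpotent'' cannot be replaced by ``solvable'' in Theorem C. Moreover, $\cD^{II}$ is here spanned by the commuting fields $\p_w,\p_q$. This is why we impose nilpotency on the surrogate fields and not on an arbitrary set of generators.
\end{example}

\begin{example}\label{caution}
Hyper-accessibility cannot be replaced by the hypothesis of the first criterion for goodness \cite[Thm.~7.8]{GSZ1}, checked for the single field $\bT$. For the step two system
$$\dot q_1=w\ ,\qquad\dot q_2=q_1+w^2\ ,$$
we have $[\bT,W]=-\p_{q_1}-2w\p_{q_2}$ and $\ad_\bT^2W=\p_{q_2}$. Thus $\cD^{II}=\ker dt$ is regular and involutive. However,
$$\frac{d}{dt}\Big(q_2-tq_1+\frac{t^3}{12}\Big)=\Big(w-\frac t2\Big)^2\ ,$$
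so the solutions with $w=t/2$ end on the boundary of the reachable set. Hence this hypothesis does not imply hyper-accessibility, contrary to the conclusion drawn in \cite[\S 7]{GSZ1}. The reduction to a single $\bT$ made there rests on \cite[Rem.~3.3]{GSZ1}, which overlooks that a diffeomorphism moving $w$ also changes the argument of $f$.

On the other hand, for $P_2$ and $P_3$ one has $\cD^{II}=\ker dt$ for {\it every} choice of a field $\bT+u^\alpha W_\alpha$ in place of $\bT$. So Theorem B does not depend on this issue.
\end{example}

\bigskip
\centerline{\large\it PART II}

\section{Lines in the closures of reachable sets}\label{lines}

\subsection{Minimal non-controllable models}
By Lemma \ref{transfer}, Theorem A is a consequence of the following result.

\begin{theo}\label{main}
A homogeneous model of step at most $3$ without boundary arcs is controllable on every interval.
\end{theo}

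We argue by induction on $\dim\cN$, the case of a point being trivial. The projection onto a quotient is continuous, open and equivariant. Hence a boundary arc of a quotient lifts, with the same control, to a boundary arc of $\Sigma$. It therefore suffices to construct a boundary arc under the following assumptions, {\it which are in force throughout Part II}:
\begin{itemize}[leftmargin=20pt]
\item $\fg$ has step at most $3$ and acts effectively;
\item every proper quotient of $\Sigma$ is controllable on every interval;
\item $\Sigma$ is not controllable on some interval $I_0$.
\end{itemize}

The ideal $\fg_2=[\fg,\fg]$ is abelian and $\fg_3=[\fg,\fg_2]$ is central. For $g=e^X$ we call
$$\rho_g:=\Ad_g|_{\fg_2}=1+\ad_X|_{\fg_2}$$
the {\it shear} of $g$. It depends only on the coset $gG_2$, and it induces the identity on $\fg_3$ and on $\fg_2/\fg_3$. The shears form a closed abelian group. Note also that the ideal $\fh_x+\fg_2$ does not depend on $x$.

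\begin{lem}\label{nofibre}
Let $I\subset\Int I_0$ and $x,y\in\cN$. If $Z\in\fg\setminus\fh_y$ commutes with $\fh_y$, then $e^{\bR Z}y\not\subset A(I,x)$. In particular, this holds for any central $Z\neq0$.
\end{lem}

\begin{proof}
Suppose that $e^{\bR Z}y\subset A(I,x)$. This line and its images under $G$ are the fibres of the proper quotient $\cN'=G/\exp(\fh_y+\bR Z)$. Split $I_0$ into consecutive intervals $I_1,I,I_2,I_3$. Take a central element $C\neq0$ and any $x_0\in\cN$.

The quotient of $\cN$ by $e^{\bR C}$ is controllable on $I_1$, so $cx\in R(I_1)x_0$ for some $c\in e^{\bR C}$. Since $c$ is central, $A(I_1\cup I,x_0)$ contains the fibre $c\,e^{\bR Z}y$. The images of this fibre under $R(I_2)$ cover $\cN$, because $\cN'$ is controllable on $I_2$. Hence $A(I_1\cup I\cup I_2,x_0)=\cN$, and Lemma \ref{basic}(3) gives $R(I_0)x_0=\cN$. As $x_0$ is arbitrary, this contradicts the choice of $I_0$.
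\end{proof}

\begin{lem}\label{shear}
Let $I\subset\Int I_0$, $g_k\in S(I)$, $x_k\to x$ and $g_kx_k\to y$. There is no sequence $Y_k\to0$ in $\fg$ such that $\Ad_{g_k}Y_k$ tends to a non-zero central element. Moreover, the shears $\rho_{g_k}$ are bounded.
\end{lem}

\begin{proof}
Suppose that $Y_k\to0$ and $\Ad_{g_k}Y_k\to C\neq0$, with $C$ central. Choose $I_-\subset\Int I_0$ preceding $I$ and $g_*\in\Int R(I_-)$, and set $x_*=g_*^{-1}x$. Then $R(I_-)x_*$ is a neighbourhood of $x$. For each $\sigma\in\bR$ it contains $e^{\sigma Y_k}x_k$ when $k$ is large, and
$$g_ke^{\sigma Y_k}x_k=\exp(\sigma\Ad_{g_k}Y_k)\,g_kx_k\longrightarrow e^{\sigma C}y\ .$$
So $e^{\bR C}y\subset A(I',x_*)$, where $I'$ is the convex hull of $I_-\cup I$. This contradicts Lemma \ref{nofibre}.

If the shears were unbounded, there would be $Z\in\fg_2$ such that $C_k=\rho_{g_k}Z-Z\in\fg_3$ is unbounded. Along a subsequence, $Y_k=Z/|C_k|$ would contradict the first claim.
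\end{proof}

\subsection{Passages}
Lemma \ref{nofibre} says nothing about a line which is not a fibre of a quotient. To exclude such lines we compose several of them. For this, we have to keep track of whole $G_2$-orbits.

\begin{definition}
Let $\rho$ be a shear and $E\subset\fg_2$ a subspace. There is a {\it passage over $I$ from $x$ to $y$, with shear $\rho$ and width $E$}, if
$$e^{Z+\rho Y}y\in A(I,e^Yx)\qquad\text{for all }Y\in\fg_2\ ,\ Z\in E\ .$$
The passage is {\it wide} if $E\not\subset\fh_y$.
\end{definition}

Any $g\in R(I)$ gives a passage from $x$ to $gx$, with shear $\rho_g$ and width $0$. Passages can be composed. Suppose that two of them are given over successive intervals, from $x_j$ to $y_j$, with shears $\rho_j$ and widths $E_j$, and that $y_1=e^{Y_0}x_2$ for some $Y_0\in\fg_2$. Applying the definition twice, we obtain a passage from $x_1$ to $e^{\rho_2Y_0}y_2$, with shear $\rho_2\rho_1$ and width $E_2+\rho_2E_1$.

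\begin{lem}\label{nowide}
There is a non-empty open interval $J\subset I_0$ such that no passage over an interval $I\subset J$ is wide.
\end{lem}

\begin{proof}
Suppose not, and let $\ell=\dim\fg_2+1$. There are then disjoint intervals $I_1<\dots<I_\ell$ in $\Int I_0$ and passages over them, from $x_j$ to $y_j$, of widths $\bR Z_j$ with $Z_j\notin\fh_{y_j}$. By Lemma \ref{nofibre}, there are $B_j\in\fh_{y_j}$ with $[B_j,Z_j]\neq0$.

Choose intervals $I'_j\subset\Int I_0$ with $I_j<I_j'$ and, for $j<\ell$, $I_j'<I_{j+1}$. By Lemma \ref{basic}(1), for $j<\ell$ there is $g_j\in R(I'_j)$ which maps $G_2y_j$ onto $G_2x_{j+1}$. Set $g_\ell=1$. Composing all the passages and the $g_j$, we get a passage whose width is spanned by the vectors $\widehat\rho_jZ_j$. Here $\widehat\rho_j$ is the product of the shears occurring after $I_j$.

Take a non-trivial relation $\sum c_jZ_j=0$, and let $i$ be the first index with $c_i\neq0$. The vector $C=\sum c_j\widehat\rho_jZ_j$ belongs to the width and to $\fg_3$.

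By Lemma \ref{basic}(1) we may replace $g_i$ by an element of $R(I_i')$ in the coset $g_ie^{B_i}G_2$. This element maps $G_2y_i$ onto the same orbit as $g_i$ does, so the composition is still defined. The shears $\widehat\rho_j$ with $j>i$ do not change, while $\widehat\rho_iZ_i$ changes by $[B_i,Z_i]$. Hence $C$ changes by $c_i[B_i,Z_i]\neq0$. For one of the two choices, $C$ is thus a non-zero central element of the width. This contradicts Lemma \ref{nofibre}.
\end{proof}

We fix such a $J$. Its property is preserved when it is replaced by a non-empty open subinterval, which we shall do finitely many times.

\begin{lem}\label{noline}
Let $I\subset J$ and $X\in\fh_x+\fg_2$. If $[X,\fg_2]=0$ and $e^{\bR X}\subset S(I)$, then $X=0$. In particular, $S(I)$ contains no non-trivial one-parameter subgroup of $G_2$.
\end{lem}

\begin{proof}
If $X\neq0$, by effectiveness there is $y$ with $X\notin\fh_y$. Write $X=B+Z$ with $B\in\fh_y$ and $Z\in\fg_2\setminus\fh_y$. Since $B$ commutes with $\fg_2$, we have $e^{\sigma X}e^Yy=e^{\sigma Z+Y}y$ for all $Y\in\fg_2$ and $\sigma\in\bR$. This is a wide passage over $I$.
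\end{proof}

\section{The reduced system}\label{reduced}

\subsection{Saturation}
By a {\it family} we mean a collection $\fa=(\fa_t)_{t\in J}$ of subspaces of $\fg$ which admits a real analytic frame. Its trajectories and the sets $S_\fa(I)$ are defined by the equation $\dot g=U(t)g$, where $U$ is a piecewise analytic section of $\fa$. The family is {\it admissible} if $S_\fa(I)=S(I)$ for all $I\subset J$. In this case the proof of Lemma \ref{basic}(4) gives
\begin{equation}\label{jumps}
\exp(\fa_b)\,S([a,b])\,\exp(\fa_a)=S([a,b])\ .
\end{equation}

By \eqref{jumps}, $S([a,t])$ contains the group generated by $\exp\fa_t$, and hence $e^{\bR[X,Y]}$ for all $X,Y\in\fa_t$. Lemma \ref{noline} then shows that {\it an admissible family consists of abelian subalgebras}. Consequently, for sections $X,Y$ the expression
$$\beta_t(X,Y):=[X(t),\dot Y(t)]\in\fg_2$$
depends only on $X(t)$ and $Y(t)$. It is symmetric, as one sees by differentiating $[X,Y]=0$. We denote by $\fk_t\subset\fa_t$ the radical of $\beta_t$. After shrinking $J$, it is a family.

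If $\dot g=Ug$ and $U,\theta$ are sections of $\fa$, the formula for the derivative of the exponential map shows that $h=e^{-\theta}g$ satisfies
\begin{equation}\label{goh}
\dot hh^{-1}=U-\dot\theta+\tfrac12[\theta,\dot\theta]-\tfrac16[\theta,[\theta,\dot\theta]]\ .
\end{equation}

\begin{lem}\label{saturation}
After shrinking $J$, there is an admissible family $\fa$, of which the $X_\alpha$ are sections, such that:
\begin{itemize}[leftmargin=20pt]
\item[(1)] the derivative of any section of $\fk$ is a section of $\fa$;
\item[(2)] any trajectory of $\fa$ with analytic $U$ has the form $e^{\theta(t)}x(t)$, where $\theta$ is a section of $\fa$ and $x(t)$ is a trajectory of $\Sigma$ with analytic control;
\item[(3)] the values of $\beta_t$ commute with $\fa_t$;
\item[(4)] $\fk\neq\fa$.
\end{itemize}
\end{lem}

\begin{proof}
On a subinterval, some of the $X_\alpha$ form a frame for the span of all of them. This span is an admissible family satisfying (2).

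Given such a family $\fa$, let $K_j$ be a frame of $\fk$. Shrink $J$ so that $\fa$ and the $\dot K_j$ span a family $\fa^+$, with a frame made of a frame of $\fa$ and some of the $\dot K_j$. An analytic section of $\fa^+$ can be written as
$$U=Y_0+\kappa^j\dot K_j=Y+\dot K\ ,\qquad K=\kappa^jK_j\ ,\quad Y=Y_0-\dot\kappa^jK_j\ ,$$
where $Y_0$ and $Y$ are analytic sections of $\fa$. The section $K$ commutes with $Y$ and with $\dot K$. Therefore $\dot g=Ug$ implies that $\widetilde g=e^{-K}g$ solves $\dot{\widetilde g}=Y\widetilde g$. Applying this and \eqref{jumps} on each interval of analyticity, we see that $\fa^+$ is admissible. It also satisfies (2). We repeat the construction until the dimension stops growing, and then (1) holds.

For (3), let $X$ be a section of $\fa$ and $h(\tau)=e^{-\sigma X(\tau)}e^{\sigma X(t)}$. By \eqref{jumps}, $h(t+\delta)\in S([t,t+\delta])$. By \eqref{goh},
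$$\dot hh^{-1}=-\sigma\dot X+\tfrac12\sigma^2\beta(X,X)-\tfrac16\sigma^3[X,\beta(X,X)]\ .$$
Take $\delta=6r/|\sigma|^3$ with $r>0$, and let $\sigma\to\pm\infty$. Then $h(t+\delta)$ tends to $\exp(\mp r[X,\beta_t(X,X)])$, and Lemma \ref{noline} gives $[X,\beta_t(X,X)]=0$. The trilinear map $[X,\beta_t(Y,Z)]$ is symmetric, because $\beta_t$ is symmetric and $\fa_t$ is abelian. So it vanishes by polarisation.

If $\fk=\fa$, then $\fa_t$ is independent of $t$ by (1). By analyticity it contains $X_\alpha(t)$ for all $t\in\bR$, so $\fg$ is abelian. Then $\Sigma$ is controllable on $I_0$ by Lemma \ref{basic}(1), a contradiction. This proves (4).
\end{proof}

\subsection{The Goh transformation}
Fix this family and, shrinking $J$ for the last time, a frame $V_1,\ldots,V_d$ of a complement of $\fk$ in $\fa$. By (4), $d\geq1$. For $v,v'\in\bR^d$ and a symmetric $d\times d$ matrix $P$ we write
$$\beta_t(v,v')=v^iv'^j\beta_t(V_i,V_j)\ ,\qquad\beta_t(P)=P^{ij}\beta_t(V_i,V_j)\ .$$
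The {\it reduced system} on $[a,b]\subset J$ is
\begin{equation}\label{red}
\dot h=F_t(v)\,h\ ,\quad h(a)=1\ ,\qquad F_t(v):=-v^i\dot V_i(t)+\tfrac12\beta_t(v,v)\ ,
\end{equation}
with piecewise analytic control $v(t)\in\bR^d$. We call $\frac12\int|v|^2dt$ the {\it energy} of $v$.

\begin{lem}\label{gohlemma}\hfill
\begin{itemize}[leftmargin=20pt]
\item[(1)] Any element of $R([a,b])$ has the form $e^\theta h(b)$, with $\theta\in\fa_b$ and $h$ a solution of \eqref{red}.
\item[(2)] For any solution of \eqref{red}, $h(b)\in S([a,b])$. If $v$ is analytic and $y\in\cN$, then $\exp(v^iV_i)\,hy$ is a trajectory of $\fa$ with analytic $U$.
\item[(3)] Let $h_k$ solve \eqref{red} on $[a_k,b_k]$ with control $v_k$. If $a_k,b_k\to t\in J$ and $\frac12\int v_k\otimes v_k\to P$, then $h_k(b_k)\to e^{\beta_t(P)}$. If $P=0$, then $h_k\to1$ uniformly.
\item[(4)] If $t\in I\subset J$ and $P\geq0$, then $e^{\beta_t(P)}\in S(I)$.
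\end{itemize}
\end{lem}

\begin{proof}
(1) Let $U=u^\alpha X_\alpha$. By Lemma \ref{saturation}(1), the relation $\dot v^iV_i+\dot\kappa^jK_j=U-\kappa^j\dot K_j$ is a linear differential equation for $(v,\kappa)$. Solve it with zero initial data and put $\theta=v^iV_i+\kappa^jK_j$. Then $U-\dot\theta=-v^i\dot V_i$ and $[\theta,\dot\theta]=\beta(v,v)$. By Lemma \ref{saturation}(3), formula \eqref{goh} becomes \eqref{red}.

(2) On each interval of analyticity, use \eqref{goh} with $\theta=v^iV_i$ and $U=\dot v^iV_i$, and then \eqref{jumps}.

(3) The $v_k$ are bounded in $L^2$, and so they tend to $0$ in $L^1$. Hence $F_\tau(v_k)-\frac12\beta_t(v_k,v_k)$ tends to $0$ in $L^1(d\tau)$. The function $\frac12\beta_t(v_k,v_k)$ is bounded in $L^1$ and has values in the abelian algebra $\fg_2$. By Gronwall's inequality, $h_k(\tau)-\exp\big(\frac12\int_{a_k}^\tau\beta_t(v_k,v_k)\big)$ tends to $0$ uniformly.

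(4) Apply (2) and (3) to step functions $v_k$ with $\frac12\int v_k\otimes v_k=P$, on subintervals of $I$ which shrink to $t$.
\end{proof}

The next lemma will provide a strict Legendre condition at every point of $\cN$.

\begin{lem}\label{legendre}
Let $t\in J$, $x\in\cN$, $X\in\fa_t$ and $P\geq0$. If $X+\beta_t(P)\in\fh_x$, then $X=0$ and $P=0$.
\end{lem}

\begin{proof}
Let $I\subset J$ end at $t$, and put $Z=\beta_t(P)$. The elements $e^{k(X+Z)}=e^{kX}e^{kZ}$, $k\geq1$, belong to $S(I)$ and fix $x$. By Lemma \ref{shear} their shears $1+k\ad_X$ are bounded, so $[X,\fg_2]=0$. Since $X\in\fh_x+\fg_2$, Lemma \ref{noline} gives $X=0$.

For $Y\in\fg$ we have $\Ad_{e^{kZ}}(Y/k)\to[Z,Y]\in\fg_3$. By Lemma \ref{shear} this limit is zero. Thus $Z$ is a central element of $\fh_x$, and so $Z=0$.

Suppose that $P\neq0$, and write $P=v\otimes v+P'$ with $v\neq0$ and $P'\geq0$. Then $-\beta_t(v,v)=\beta_t(P')$, so $\beta_t(v,v)=0$ by Lemmas \ref{gohlemma}(4) and \ref{noline}. For $v'\in\bR^d$ and $\sigma\in\bR$, it follows that
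$$\beta_t\big(kv+\tfrac\sigma kv',\,kv+\tfrac\sigma kv'\big)\longrightarrow2\sigma\beta_t(v,v')\ .$$
As $S(I)$ is closed, the same two lemmas give $\beta_t(v,v')=0$. Hence $v^iV_i(t)\in\fk_t$, which is impossible.
\end{proof}

\section{Boundary arcs}\label{arcs}

\subsection{Quick returns have small energy}
A strict Legendre condition allows one to compare an extremal with nearby trajectories. To obtain a boundary arc we must also exclude competitors which make a large excursion and come back. The idea is that such a competitor spends a large amount of energy at its start. Rescaling this initial part, upwards or downwards, moves the endpoint along a long segment, and in the limit these segments give a wide passage.

\begin{prop}\label{return}
Let $a_k\uparrow b$ in $J$ and $g_k=e^{\theta_k}h_k(b)$, where $\theta_k\in\fa_b$ and $h_k$ solves \eqref{red} on $[a_k,b]$ with control $v_k$. Suppose that $x_k\to x$ and $g_kx_k\to x$ in $\cN$. Then $\theta_k\to0$ and the energy of $v_k$ tends to $0$.
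\end{prop}

\begin{proof}
It suffices to prove the conclusion along a subsequence of any given subsequence. We have $g_k\in S([a_1,b])$, so by Lemma \ref{shear} we may assume that $\rho_{g_k}$ tends to a shear $\rho$. Choose $c_k,c'_k\to1$ in $G$ with $c_kx=x_k$ and $c_k'x=g_kx_k$. The elements $(c_k')^{-1}g_kc_k$ fix $x$, and their shears tend to $\rho$. Hence
\begin{equation}\label{preserve}
\rho(\fh_x\cap\fg_2)=\fh_x\cap\fg_2\ .
\end{equation}

\smallskip
\noindent{\it Step 1: the energies are bounded.} Otherwise we may assume that they tend to infinity. Choose $I_-\subset J$ preceding $a_1$ and $g_*\in\Int R(I_-)$. Set $x_*=g_*^{-1}x$, and let $I$ be the convex hull of $I_-\cup\{b\}$.

Fix $r>0$. For large $k$, let $\tau_k\in(a_k,b)$ be such that $v_k$ has energy $r$ on $[a_k,\tau_k]$. Along a subsequence depending on $r$,
$$\tfrac12\int_{a_k}^{\tau_k}v_k\otimes v_k\longrightarrow rP_r\ ,\qquad P_r\geq0\ ,\quad\tr P_r=1\ .$$
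Put $Z_r=\beta_b(P_r)$. By Lemma \ref{gohlemma}(2) and \eqref{jumps}, we can write $g_k=f_k\,h_k(\tau_k)$ with $f_k\in S([\tau_k,b])$.

For $\sigma\geq-r$, let $h_k^\sigma\in S([a_k,\tau_k])$ be the endpoint of the solution of \eqref{red} on $[a_k,\tau_k]$ with control $\sqrt{1+\sigma/r}\;v_k$. By Lemma \ref{gohlemma}(3), $h_k(\tau_k)\to e^{rZ_r}$ and $h_k^\sigma\to e^{(r+\sigma)Z_r}$. Therefore
$$l_k:=(h_k^\sigma)^{-1}\,h_k(\tau_k)\,e^{\sigma Z_r}c_k\longrightarrow1\ .$$
For large $k$ we then have $l_kg_*\in R(I_-)$, and so
$$g_k\,e^{\sigma Z_r}c_k\,g_*=f_k\;h_k^\sigma\;(l_kg_*)\in S(I)\ .$$
Apply this element to $e^Yx_*$, with $Y\in\fg_2$. The result is $\exp\big(\rho_{g_k}(\sigma Z_r+\rho_{c_kg_*}Y)\big)g_kx_k$. Letting $k\to\infty$, we get
\begin{equation}\label{segment}
\exp(\sigma\rho Z_r+\rho\rho_{g_*}Y)\,x\in A(I,e^Yx_*)\qquad\text{for all }\sigma\geq-r\ ,\ Y\in\fg_2\ .
\end{equation}

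The data $I$, $x_*$, $\rho$ and $g_*$ do not depend on $r$. Let $r\to\infty$ along a sequence for which $P_r\to P$. Then \eqref{segment} gives a passage over $I$ from $x_*$ to $x$, of width $\bR\,\rho\beta_b(P)$. Since $\tr P=1$, Lemma \ref{legendre} and \eqref{preserve} show that it is wide. This contradicts Lemma \ref{nowide}.

\smallskip
\noindent{\it Step 2: conclusion.} By Step 1 we may assume that $\frac12\int_{a_k}^bv_k\otimes v_k\to P$, so that $h_k(b)\to e^{\beta_b(P)}$. Consider the linear map
$$\fa_b\ni\theta\longmapsto\big(\theta\bmod(\fh_x+\fg_2)\ ,\ \ad_\theta|_{\fg_2}\big)\ .$$
It is injective by Lemma \ref{noline} and \eqref{jumps}. Its second component is bounded on the $\theta_k$, because the shears of $g_k$ and of $h_k(b)$ converge. Its first component is bounded as well. Indeed, $G$ acts by translations on $\cN/G_2\simeq\fg/(\fh_x+\fg_2)$, and $e^{\theta_k}$ maps the convergent sequence $h_k(b)x_k$ to a convergent sequence.

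We may thus assume that $\theta_k\to\theta$. The element $e^\theta e^{\beta_b(P)}=e^{\theta+\beta_b(P)}$ fixes $x$, so $\theta+\beta_b(P)\in\fh_x$. Lemma \ref{legendre} gives $\theta=0$ and $P=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Fix $b\in J$ and $x\in\cN$. By Lemma \ref{legendre}, the abelian algebra $\fa_b$ acts locally freely near $x$, and the compact convex set
$$\{\beta_b(P)\cdot x\ :\ P\geq0\ ,\ \tr P=1\}\subset T_x\cN$$
is disjoint from the subspace $\fa_b\cdot x$. By separation, there is $\lambda\in T^*_x\cN$ with
$$\lambda(\fa_b\cdot x)=0\ ,\qquad\lambda(\beta_b(v,v)\cdot x)>0\quad\text{for all }v\neq0\ .$$
Note that $\lambda\neq0$, since $d\geq1$. Using a transversal to the orbits of $\fa_b$, choose a real analytic function $\psi_b$ near $x$ such that $\psi_b(x)=0$, $d\psi_b|_x=\lambda$ and
\begin{equation}\label{invariant}
\psi_b(e^\theta y)=\psi_b(y)\qquad\text{for $y$ near $x$ and small }\theta\in\fa_b\ .
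\end{equation}

For $(t,y,p)$ near $(b,x,\lambda)$, the function $v\mapsto p(F_t(v)\cdot y)$ is a quadratic polynomial with positive definite quadratic part. Its minimum $\cH(t,y,p)$ over $\bR^d$ and its minimum point are real analytic in $(t,y,p)$. By the Cauchy--Kovalevskaya Theorem, the problem
$$\p_t\psi+\cH(t,y,d_y\psi)=0\ ,\qquad\psi(b,\cdot)=\psi_b$$
has a real analytic solution on a neighbourhood $\cU$ of $(b,x)$. This function is non-decreasing along any solution of $\dot y=F_t(v)\cdot y$ with graph in $\cU$, however large $v$ is. Let $\bar y(t)$ be the solution with $\bar y(b)=x$ which is driven by the minimising feedback. Its control is analytic and $\psi(t,\bar y(t))\equiv0$.

We claim that, for some $a<b$,
\begin{equation}\label{boundary}
x\notin\Int A([a,b],\bar y(a))\ .
\end{equation}
Suppose not, and take $a_k\uparrow b$. Each set $R([a_k,b])\bar y(a_k)$ is then dense in a neighbourhood of $x$. The open set $\{\psi_b<0\}$ accumulates at $x$. So there are $g_k\in R([a_k,b])$ with
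$$g_k\bar y(a_k)\to x\ ,\qquad\psi_b(g_k\bar y(a_k))<0\ .$$
Write $g_k=e^{\theta_k}h_k(b)$ as in Lemma \ref{gohlemma}(1). By Proposition \ref{return} and Lemma \ref{gohlemma}(3), $\theta_k\to0$ and $h_k\to1$ uniformly. For large $k$, the graph of $h_k(t)\bar y(a_k)$ thus lies in $\cU$, and \eqref{invariant} gives
$$\psi_b(g_k\bar y(a_k))=\psi\big(b,h_k(b)\bar y(a_k)\big)\geq\psi(a_k,\bar y(a_k))=0\ .$$
This contradiction proves \eqref{boundary}.

By Lemmas \ref{gohlemma}(2) and \ref{saturation}(2), there is a section $\theta$ of $\fa$ such that $x(t)=e^{\theta(t)}\bar y(t)$ is a trajectory of $\Sigma$ with analytic control. By \eqref{jumps}, the set $A([a,b],x(a))$ equals $A([a,b],\bar y(a))$ and is invariant under $\exp\fa_b$. So $x(t)$ is a boundary arc by \eqref{boundary}. This proves Theorem \ref{main} and Theorem A.\qed

\bigskip
\centerline{\large\it PART III}

\section{Systems with one control}\label{single}

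\subsection{Barriers and triangular systems}
A {\it barrier} for a real analytic system $\dot z=F(t,z,v)$ consists of a real analytic solution $(\bar z,\bar v)$ on an interval $[a,b]$ and a real analytic function $\psi(t,z)$ near the graph of $\bar z$, with $d_z\psi\neq0$, such that
$$\p_t\psi+d_z\psi(F)\geq0$$
near the graph of $(\bar z,\bar v)$, with equality on the graph. All solutions which start from $\bar z(a)$ and stay near this graph satisfy $\psi(b,z(b))\geq\psi(b,\bar z(b))$. Hence a locally hyper-accessible system has no barrier.

In this section $J$ is any open interval, and ``polynomial'' means polynomial with coefficients real analytic in $t\in J$. A system with $z\in\bR^d$ and $v\in\bR$ is {\it triangular} if each $F^i$ is a polynomial in $v,z^1,\ldots,z^{i-1}$. We use two elementary facts.
\begin{itemize}[leftmargin=20pt]
\item[(a)] After shrinking $J$, the distinct real roots of a non-zero polynomial in one variable are real analytic functions of $t$. This is seen by avoiding the zeros of the leading coefficient and of the discriminant of the square-free part.
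\item[(b)] Let $Y=\p_1+\sum_{i\geq2}Y^i\p_i$, with $Y^i$ polynomial in $z^1,\ldots,z^{i-1}$. Following the flow of $Y$ to the hyperplane $z^1=0$, by successive integrations, one gets coordinates $\zeta=z^1$ and $\widehat z^{\,i}=z^i+(\text{polynomial in }z^1,\ldots,z^{i-1})$, $i\geq2$, in which $Y=\p_\zeta$. The inverse change has the same form.
\end{itemize}

\begin{lem}\label{chain}
Let a triangular system have no barrier. On a subinterval of $J$, a polynomial change of the state variables with polynomial inverse transforms it into
\begin{equation}\label{chainform}
\dot z^1=\varphi_1(t,v)\ ,\qquad\dot z^i=\varphi_i(t,z^{i-1})\ ,\quad2\leq i\leq d\ ,
\end{equation}
where each $\varphi_i$ is a polynomial of odd degree with nowhere vanishing leading coefficient.
\end{lem}

\begin{proof}
Put $\varphi(t,v)=F^1$. If $\varphi$ does not depend on $v$, then $\psi=z^1-\int\varphi\,dt$ gives a barrier. So $\varphi$ has positive degree, and we may assume that its leading coefficient never vanishes.

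Suppose that the degree is even. Then $\varphi(t,\cdot)$ has a global minimum for all $t$, or a global maximum for all $t$. Apply (a) to $\p_v\varphi$ and compare the critical values. On a subinterval, the extremum is attained at a real analytic $\bar v(t)$. Then $\psi=\pm\big(z^1-\int\varphi(t,\bar v(t))\,dt\big)$ gives a barrier. Hence the degree is odd, which settles the case $d=1$. We continue by induction on $d$.

The vectors $\p_vF$ and $\p_v^2F$ are everywhere linearly dependent. Otherwise, at some point $(t_o,z_o,v_o)$ there is a covector $p_o$ with $p_o(\p_vF)=0$ and $p_o(\p_v^2F)>0$. For $(t,z,p)$ near $(t_o,z_o,p_o)$, the minimum $\cH$ of $p(F(t,z,\cdot))$ over a small fixed neighbourhood of $v_o$ is then real analytic, and so is the minimum point. Solve $\p_t\psi+\cH(t,z,d_z\psi)=0$ with $\psi(t_o,z)=p_o(z-z_o)$. This function and a short solution driven by the minimising feedback form a barrier, a contradiction.

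It follows that $\p_vF^i/\p_v\varphi$ does not depend on $v$. Comparing coefficients, we get
$$F=F_0(t,z)+\varphi(t,v)\,Y(t,z)\ ,$$
where $Y$ is as in (b), $F_0^1=0$, and $F_0^i$ is polynomial in $z^1,\ldots,z^{i-1}$. In the coordinates given by (b), the system becomes
$$\dot\zeta=\varphi(t,v)\ ,\qquad\dot{\widehat z}=\widehat F(t,\widehat z,\zeta)\ .$$
Here $\widehat F^i=\p_t\widehat z^{\,i}+F_0(\widehat z^{\,i})$ is polynomial in $z^1,\ldots,z^{i-1}$. So the second equation is a triangular system of dimension $d-1$ with control $\zeta$.

This smaller system has no barrier. Indeed, suppose it had one, with control $\bar\zeta$. Since $\varphi$ has odd degree, by (a) the equation $\varphi(t,\bar v)=d\bar\zeta/dt$ has a real analytic solution $\bar v$ on a subinterval. The same function $\psi$ would then give a barrier for the full system. The inductive hypothesis concludes the proof.
\end{proof}

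\begin{lem}\label{dense}
The reachable sets of \eqref{chainform} are dense in $\bR^d$, for any initial state and any compact time interval on which the system is given.
\end{lem}

\begin{proof}
By induction on $d$, the claim holds for the last $d-1$ equations, with $z^1$ regarded as a control. Any such control is a bounded almost everywhere limit of continuous piecewise linear functions with arbitrarily prescribed values at the two ends. Since $\varphi_1$ has odd degree, each of these functions solves $\dot z^1=\varphi_1(t,v)$ for a bounded measurable $v$, given for instance by the least real root. In turn, $v$ is a bounded almost everywhere limit of step functions. In both approximations the final states converge, by dominated convergence.
\end{proof}

\subsection{Proof of Theorem C}
We need the following standard fact, whose proof is recalled in the Appendix.

\begin{lem}\label{malcev}
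The space $G/H$ of a homogeneous model has global real analytic coordinates $(c^i)$ in which the $i$-th component of the vector field of any element of $\fg$ is a polynomial in $c^1,\ldots,c^{i-1}$.
\end{lem}

Let \eqref{system} be nilpotent and locally hyper-accessible, with $m=1$, and let $I_0$ be any interval. By Lemma \ref{transfer} the action on $\cN$ is transitive, so we may use these coordinates. The first component $\xi(t)$ of the surrogate field $X(t)$ depends only on $t$. By transitivity it is not identically zero.

Choose an open interval $J\subset I_0$ on which $\xi\neq0$, and apply (b) to $X(t)/\xi(t)$. We obtain time dependent coordinates $(\zeta,z)\in\bR\times\bR^n$ on $\cN$. Composing with $\Phi^\bT_{-t}$, we get coordinates $(t,\zeta,z)$ on the part of $\cM$ over $J$, in which $W=\xi(t)\p_\zeta$.

For fixed $t$, both $z$ and $q$ parametrise the orbits of $W$. Hence $z=z(t,q)$ is a real analytic change of the state variables, and $\zeta=\xi(t)w+\zeta_0(t,q)$ is a real analytic change of the control. Along a solution, $\dot z^i$ is the partial derivative in $t$ of the function $z^i(t,c)$. By (b), it is a polynomial in $\zeta,z^1,\ldots,z^{i-1}$. So over $J$ the system \eqref{system} is equivalent to a triangular system with control $\zeta$, and the latter has no barrier.

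By Lemmas \ref{chain} and \ref{dense} and by \eqref{dictionary}, there is $I\subset J$ such that $A(I,x)=\cN$ for all $x$. By Lemma \ref{basic}(3), the model is controllable on $I_0$.\qed

\section{Applications and possible developments}\label{last}
Theorems A and C turn a sufficient condition for local controllability into a global one, as soon as it holds along all real analytic solutions. The simplest instance is the linear test.

\begin{cor}\label{lineartest}
Let \eqref{system} be nilpotent, with one control or of step at most $3$. If its linearisation along every real analytic solution is controllable, then it is globally controllable.
\end{cor}

\begin{proof}
Along such a solution, there are $n$ piecewise constant variations of the control whose first order effects on the final state form a basis of $\bR^n$. By the Inverse Function Theorem the system is locally hyper-accessible, and Theorem A or Theorem C applies.
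\end{proof}

In Theorem \ref{main} the curves $X_\alpha$ are not assumed to commute at equal times. The theorem therefore also applies directly to control-affine systems with unconstrained controls and complete vector fields, when the ideal generated by the controlled fields is finite dimensional, transitive and nilpotent of step at most three, and the state space is simply connected. These systems belong to the class that Jouan \cite{Jo} relates, also through Palais' theorem, to linear systems on homogeneous spaces.

In step four, the presence of equilibria does not restore the conclusion. The equation $\dot q=P_1(w)-1$ is locally hyper-accessible and each of its states is an equilibrium. Nonetheless $\Reach_{[a,b]}(q_o)=(q_o-(b-a),+\infty)$. So this equation is controllable in free time, in agreement with \cite{BCFS}, but in no prescribed time.

Corollary D is a complete answer for local hyper-accessibility. Theorems A and B also give a complete answer for hyper-accessibility when $m\geq2$. Two borderline questions remain open, both in steps four and five. We do not know whether a hyper-accessible nilpotent system with one control must be globally controllable in these steps. Nor do we know whether Corollary \ref{lineartest} holds in these steps for two controls.

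\bigskip
\appendix
\centerline{\large\it APPENDIX}

\section{Proof of Lemma \ref{malcev}}
Since $\fg$ is nilpotent, there are subalgebras $\fg=\fh_0\supset\fh_1\supset\dots\supset\fh_\ell=\operatorname{Lie}(H)$, each an ideal of codimension one in the preceding one. Put $H_i=\exp\fh_i$ and choose $Y_i\in\fh_{i-1}\setminus\fh_i$. In exponential coordinates, the map
$$\bR^\ell\times H\longrightarrow G\ ,\qquad(c,h)\longmapsto e^{c^1Y_1}\cdots e^{c^\ell Y_\ell}\,h$$
is a polynomial diffeomorphism with polynomial inverse \cite[\S1.2]{CG}. Hence the $c^i$ are global coordinates on $G/H$ in which the action is polynomial. For $g\in G$ we can write
$$g\,e^{c^1Y_1}\cdots e^{c^{i-1}Y_{i-1}}=e^{\tilde c^1Y_1}\cdots e^{\tilde c^{i-1}Y_{i-1}}\,h'\ ,$$
where $h'\in H_{i-1}$ depends only on $g,c^1,\ldots,c^{i-1}$. The $i$-th coordinate of $g\cdot c$ is therefore the sum of $c^i$ and of the class of $h'$ in $H_{i-1}/H_i\simeq\bR$. Differentiating at $g=1$ gives the claim.\qed

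\end{document}
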